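# In Want of a Symmetry: A Converse for Hidden Fixed Point Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent cannot leave the fixed point subspace of an orthogonal parameter symmetry. Xie and Smidt extended this principle to hidden symmetries, which belong only to a larger model containing the given one. They noted that a suitable larger model can be hard to find, and left the case of tensor product networks open. We ask whether one always exists. Call a linear subspace a *trap* if gradient descent cannot leave it, whatever the data and loss. We prove three converse statements. (1) Every trap of every smooth model is a hidden fixed point subspace for the permutations of three copies of another model. (2) A finite family of traps comes from a single finite group if and only if its projections satisfy an arithmetic condition. This condition holds for all subspaces given by rational equations, and it can fail for two lines in a plane. (3) For polynomial models, including tensor product networks, the larger model can be a two-layer MLP and the symmetries can be neuron permutations. The main step constructs a finite point set whose conditional means are exactly linear along any finitely many prescribed rational subspaces.

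## 1 Introduction

*It is a truth universally acknowledged, that a subspace in possession of its own gradients must be in want of a symmetry...*

Some subspaces of parameter space confine training regardless of the task. Two identical neurons, for example, receive identical updates forever. Such subspaces create plateaus and saddles [3, 4], and they can attract SGD toward smaller networks [5, 6]. They are usually derived from a parameter symmetry through the principle of symmetric criticality [2].

Xie and Smidt [1] found that the responsible symmetry need not belong to the model being trained. An equivariant network built from permutation representations is a linear subspace of an MLP. Neuron permutations that do not preserve this subspace can still cut it into regions between which gradient flow cannot pass, and this produces spurious minima. Their method starts from a larger model class. They list finding that class as a limitation, and single out tensor product networks as a case where none is apparent.

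Much less is known in the opposite direction. Zhao, Luo and Zhang [7] prove that, for generic two-layer networks, all data-independent invariant manifolds come from symmetries. For other architectures the model's own orthogonal symmetries are not enough, as [1] shows. Even the hidden permutations of the model's own neurons are not enough, as we show in Section 4.1. It is therefore conceivable that some subspaces confine training for reasons unrelated to any exact symmetry.

This leads to our question: **If gradient descent can never leave a subspace, must a hidden symmetry be responsible?** We show that the answer is yes for every smooth architecture. We also determine exactly when one finite group accounts for several such subspaces at once.

Section 2 gives the definitions. Section 3 states the results and explains the ideas behind them, and Section 4 works through examples. There are three main conclusions.

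- Hidden symmetries account for every linear trap. The group $\mathrm{Sym}(3)$, which appears in the main experiment of [1], is enough for any single one.
- Whether several traps share a finite hidden group depends only on their relative position. For polynomial models, that group can permute the neurons of an ordinary MLP.
- Hidden symmetries alone impose no relation between the minima of different regions. Equivariant blocks are more rigid: in a transitive block of $n$ neurons, Gaussian initialization reaches each region with probability at least $1/n$.

## 2 Background

### 2.1 Models and traps

A *model* is a $C^\infty$ map $f:E\times\mathbb R^d\to\mathbb R^{d'}$, where the parameter space $E$ is a finite-dimensional Euclidean space. We write $P$ and $P_i$ for the orthogonal projections onto linear subspaces $S$ and $S_i$ of $E$.

**Definition 2.1 (Trap).** A linear subspace $S\subseteq E$ is a *trap* of $f$ if the directional derivative $\partial_t f(s,x)$ vanishes for all $s\in S$, $t\in S^\perp$ and $x\in\mathbb R^d$. A trap of codimension one is a *wall*. The components of the complement of a finite family of walls are *chambers*.

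By the chain rule, $S$ is a trap exactly when the gradient of every differentiable loss, on every dataset, lies in $S$ at all points of $S$. Neither gradient descent nor SGD can leave a trap, and gradient flow on a smooth loss stays in its initial chamber. We call $S$ a *mirror* if the reflection $2P-I$ is a parameter symmetry of $f$. Every mirror is a trap.

### 2.2 Hidden symmetries

We collect the hypotheses of [1, Lemma 3.2] into one definition.

**Definition 2.2 (Explanation).** An *explanation* of subspaces $S_1,\dots,S_m$ for a model $f$ consists of:

- a model $F$ with parameter space $\Theta$;
- a linear isometric embedding $J:E\to\Theta$ with $F(J\theta,x)=f(\theta,x)$;
- a finite group $\Gamma$ acting orthogonally on $\Theta$ and leaving $F$ invariant;
- subgroups $H_1,\dots,H_m\le\Gamma$ whose averages $\Pi_i=|H_i|^{-1}\sum_{h\in H_i}h$ satisfy

$$\Pi_iJ=JP_i\qquad(i=1,\dots,m).\tag{1}$$

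The average $\Pi_i$ is the orthogonal projection onto the fixed point subspace $\Theta_{H_i}$. Put $\tilde\Theta=JE$. Then (1) is equivalent to the two statements

$$JS_i=\Theta_{H_i}\cap\tilde\Theta,\qquad (\Theta_{H_i}\cap\tilde\Theta)+(\Theta_{H_i}^\perp\cap\tilde\Theta)=\tilde\Theta .$$

The first says that $S_i$ is a hidden fixed point subspace, and the second is condition C1 of [1]. We allow visible symmetries as a special case. Since $J$ is isometric, training $f$ is the same as training $F$ under the constraint $\tilde\Theta$.

The known direction, due in this form to [1], is the following.

**Lemma 2.3 (Explained subspaces are traps).** *If $S_1,\dots,S_m$ have an explanation, then each is a trap.*

Indeed, for $s\in S_i$ the differential of $F(\cdot,x)$ at $Js$ is $H_i$-invariant. It therefore takes the same value on $Jt$ and on $\Pi_iJt$, and the latter vector is zero when $t\perp S_i$.

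## 3 Traps as hidden fixed point subspaces

This section contains the statements and the main ideas. Full proofs are in Appendix C.

### 3.1 A single trap

Consider three copies of a model $g$ with parameters $s+2t$, $s-t$ and $s-t$. This is the pattern of the $\mathrm{Sym}(3)$-equivariant layer in [1]. Adding the three outputs multiplies a term of degree $k$ in $t$ by $2^k+2(-1)^k$. This factor vanishes only for $k=1$. So the sum loses exactly the terms that a trap forbids.

**Theorem 3.1 (Three copies suffice).** *A subspace $S$ is a trap of $f$ if and only if there is a model $g$ on $E$ such that*

$$f(s+t,x)=g(s+2t,x)+2g(s-t,x)\qquad(s\in S,\ t\in S^\perp).\tag{2}$$

*Every trap $S$ has an explanation with $\Gamma=H_1=\mathrm{Sym}(3)$ and $\dim\Theta=\dim E+\operatorname{codim}S$, in which $JE$ is the fixed point subspace of a transposition. A group of order at most two explains $S$ only if $S$ is a mirror.*

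For a wall, exposing the symmetry costs one extra parameter. The functions $g(\theta,\cdot)$ are convergent linear combinations of functions computed by $f$. Hence, if $f$ is equivariant for linear actions on the data, the larger model is exactly equivariant too.

### 3.2 All traps at once

In [1], one MLP and one finite group account for all neuron collisions together. Theorem 3.1 instead builds a different model for each trap, and exposing one trap may destroy the others. Treating them together requires a condition on their relative position.

**Definition 3.2 (Totally real family).** Let $A$ be the unital $\mathbb Q$-algebra generated by $P_1,\dots,P_m$. The family $S_1,\dots,S_m$ is *totally real* if $\dim_{\mathbb Q}A<\infty$ and some $\mathbb Q$-linear map $\tau:A\to\mathbb Q$ satisfies $\tau(a^\top a)>0$ for all $a\ne0$. Here $a^\top$ is the adjoint. The family is *rational* if the $P_i$ have rational matrices in a common basis, which need not be orthonormal.

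Rational families are totally real, with $\tau$ the matrix trace. So are families defined in orthonormal coordinates over a totally real number field, where we compose the matrix trace with the field trace. This covers equalities between weights, vanishing weights, and equations whose coefficients involve square roots of positive rationals, such as Clebsch–Gordan coefficients.

**Theorem 3.3 (Converse for finite groups).** *Let $S_1,\dots,S_m$ be traps of a smooth model $f$. They have an explanation if and only if the family is totally real. In that case one can take $\Theta=\mathbb R^N$ and $\Gamma$ a group of coordinate permutations, with $N,J,\Gamma,H_1,\dots,H_m$ depending only on the family.*

Together with Lemma 2.3, this says that the smooth models having these traps are exactly the restrictions of the smooth $\Gamma$-invariant models.

The larger model is more concrete when $f$ is polynomial in $(\theta,x)$. This includes networks of any depth built from linear layers and tensor products.

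**Theorem 3.4 (Polynomial models are tied MLPs).** *Fix a totally real family, an input dimension $d\ge0$ and a degree $D\ge1$. There are $N$ neurons divided into blocks, weights $w_j\in\mathbb R^d$, offsets $c_j\in\mathbb R$ and an isometric embedding $J:E\to\mathbb R^N$ with the following properties.*

1. *Let $\Gamma$ be the group of neuron permutations that preserve the block, $w_j$ and $c_j$. Then (1) holds for suitable subgroups $H_i\le\Gamma$.*
2. *A polynomial model $f$ of total degree at most $D$ has every $S_i$ as a trap if and only if*
$$f(\theta,x)=\sum_{j=1}^Na_j\big(w_j\cdot x+c_j+(J\theta)_j\big)^D\tag{3}$$
*for some output weights $a_j\in\mathbb R^{d'}$ that are constant on each block.*

The unconstrained model here is a two-layer MLP with activation $z^D$ and trainable biases. The constraint ties those biases, and each trap is a subspace on which certain neurons coincide.

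To see what must be constructed, write the bias of neuron $j$ as $\langle\xi_j,\theta\rangle$. Neurons with the same value of $P_i\xi_j$ have equal biases on $S_i$. Equation (1) asks that the mean of the $\xi_j$ over each such class lie in $S_i$. We record multiplicities by a *measure*, which for us is a finitely supported function $\mu:E\to\mathbb R$.

**Definition 3.5 (Balanced measure).** The $i$-th *defect* of $\mu$ at $y\in S_i$ is
$$\Delta_i\mu(y)=\sum_{\xi:\,P_i\xi=y}\mu(\xi)(\xi-y).$$
The measure is *balanced* if all its defects vanish.

**Proposition 3.6 (Enough balanced measures).** *Suppose the family is rational, and let $\Lambda$ be the lattice spanned by a basis in which all $P_i$ are rational.*

1. *Every finite subset of $\Lambda$ lies in the support of a nonnegative balanced measure on $\Lambda$.*
2. *Every homogeneous polynomial of degree $k$ on $E$ having all $S_i$ as traps equals $\sum_\xi\mu(\xi)\langle\xi,\cdot\rangle^k$ for a balanced measure $\mu$ on $\Lambda$.*

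A Gaussian distribution has the required conditional means for every subspace, but it represents infinitely many neurons. A wide Gaussian restricted to a finite piece of the lattice has exponentially small defects. These must be removed exactly, and without making the equally small weights near the boundary negative.

We do this by adding only positive mass near the outermost defects. This cancels them and creates new defects closer to the origin. After logarithmically many rounds, all defects lie in a fixed ball. There the Gaussian weights are close to one and can absorb a signed correction.

### 3.3 Walls in constrained and equivariant networks

The minima on the two sides of a mirror are copies of each other. In [1], the minima on the two sides of a hidden wall were observed to be roughly equidistant from it. Theorem 3.4 shows that no such relation follows from hidden symmetry alone.

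**Corollary 3.7 (Arbitrary minima in the chambers).** *Take a totally real family of hyperplanes. In each chamber $\mathcal C$, choose a point $v_{\mathcal C}$ and a value $\lambda_{\mathcal C}>0$. Some network of the form (3) has these hyperplanes as hidden fixed point subspaces, and its squared loss on one sample has a nondegenerate local minimum of value $\lambda_{\mathcal C}$ at every $v_{\mathcal C}$.*

The size of the group does carry information, because thin chambers require large orbits.

**Proposition 3.8 (Chambers and orbits).** *Suppose hyperplanes $S_1,\dots,S_m$ satisfy (1) for an isometric embedding $J$ and subgroups of a finite orthogonal group $\Gamma$. If $v$ lies in a chamber $\mathcal C$, then a standard Gaussian vector in $E$ lies in $\mathcal C$ with probability at least $1/|\Gamma Jv|$.*

In particular, the size of the group in Theorem 3.3 cannot be bounded in terms of $m$ and $\dim E$.

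The proposition also gives a guarantee for the networks of [1]. Consider a transitive block of $n$ neurons indexed by $G/H$, with $G$ finite. Let $V$ be the orthogonal representation containing the trainable weights of one neuron. Equivariance gives neuron $gH$ the weights $gu$ for some $u\in V_H$. Neurons within the block collide on the subspaces $V_K$ with $H<K\le G$, and averaging over $K$ projects $V_H$ onto $V_K$. So (1) holds with $\Gamma=G$ and $J$ the inclusion $V_H\subseteq V$.

The orbit of $u$ has at most $n$ points. Hence the collision walls cut the block's parameter space into at most $n$ chambers, and isotropic Gaussian initialization reaches each with probability at least $1/n$. Both bounds are attained when $G$ is a finite reflection group on $V$ and $H$ is trivial.

## 4 Examples

### 4.1 A trap created by a selection rule

Let the input be a pair of spherical harmonics $x_2,x_6$ of degrees $2$ and $6$, and put
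$$f(s,t;x)=\int_{S^2}\sigma(sx_2+tx_6),\qquad\sigma(z)=z^2+z^3.$$
The signal $\sigma'(sx_2)$ has degree at most $4$, so it is orthogonal to $x_6$. Hence $t=0$ is a wall. It is not a mirror, because $\int x_6^3\neq0$ for a zonal harmonic.

Nor is it a collision of this layer's neurons, which are the points of the sphere. For $s\ne0$ and $t=0$, only antipodal neurons coincide, and those coincide for every $t$.

Theorem 3.1 supplies the missing symmetry. Write $f=f_0+t^2f_2+t^3f_3$, with coefficients depending on $(s,x)$. On the space where $t_1+t_2+t_3=0$, the larger model is
$$F=f_0+\tfrac16\sum_{k=1}^3\big(t_k^2f_2+t_k^3f_3\big).$$
The original model is its restriction to $(t_1,t_2,t_3)=(2t,-t,-t)$.

### 4.2 Two walls in a plane

Tie six biases as $(a,a,b,-a,-a,-b)$. On each line $a=\pm b$ the neurons form two triples of equal biases, and averaging within the triples verifies (1). In the induced norm $4a^2+2b^2$, the two walls meet at angle $\arccos(1/3)$. This is not a rational multiple of $\pi$, so it cannot be the angle between two mirrors of a finite group.

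In general, let two lines meet at angle $\phi$, with $\lambda=\cos^2\phi\in(0,1)$. *The pair is totally real if and only if $\lambda$ is algebraic and all its conjugates lie in $(0,1)$.*

For necessity, Lemma C.3 makes $\lambda$ an eigenvalue of a rational matrix $P_1'P_2'P_1'$ whose spectrum lies in $[0,1]$. For sufficiency, choose unit vectors $v_1,v_2$ on the lines with inner product $\sqrt\lambda$. In the basis $(v_1,\sqrt\lambda\,v_2)$, the two projections and the Gram matrix are
$$\begin{pmatrix}1&\lambda\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&\lambda\\\lambda&\lambda\end{pmatrix}.$$
Every conjugate of the Gram matrix is positive definite, so $\tau=\mathrm{Tr}_{\mathbb Q(\lambda)/\mathbb Q}\circ\mathrm{tr}$ works.

Now take $\lambda=1/\sqrt2$ and $f=\ell_1^2\ell_2^2$, where $\ell_1,\ell_2$ are linear equations of the lines. Each wall has an explanation by $\mathrm{Sym}(3)$, but no finite group explains both.

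## 5 Conclusion

We have shown that the linear subspaces that confine gradient descent for all data are exactly the hidden fixed point subspaces satisfying the orthogonality condition of [1]. One finite group accounts for a finite family of them precisely when the family is totally real. For tensor product networks, that group can act on the neurons of a two-layer MLP. So the method of [1] can be applied without first finding a larger model: it is enough to check that a normal derivative vanishes.

Several questions remain. Our construction gives no useful bound on the width $N$, and we do not show that relaxing to the larger model improves training. For several traps, the constraint we build is a general linear weight tying, and we do not know which families arise from equivariance constraints alone. We also leave open whether infinite compact groups remove the arithmetic obstruction. Curved invariant manifolds and nonsmooth activations such as ReLU are outside our results.

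## A Notation

| Symbol | Meaning |
|---|---|
| $E$, $r$ | Parameter space of the given model, and its dimension |
| $S_i$, $P_i$ | Traps and their orthogonal projections |
| $\Theta$, $J$ | Larger parameter space, and the embedding of $E$ |
| $\Gamma$, $H_i$, $\Pi_i$ | Finite group, its subgroups, and their averages |
| $V_H$ | Vectors of $V$ fixed by $H$ |
| $B_\rho$ | Closed ball of radius $\rho$ about the origin |
| $\lVert\mu\rVert$ | $\sum_\xi\lvert\mu(\xi)\rvert$ |
| $\lVert\Delta\mu\rVert$ | $\sum_{i,y}\lvert\Delta_i\mu(y)\rvert$ |

## B Other related works

Chen et al. [5] show that a symmetry holding only to first order near a subspace is enough to make that subspace invariant. By Taylor's theorem, every trap locally has such an approximate reflection. This yields no exact symmetry, and the reflections in several traps usually generate an infinite group. The converse in [7] covers curved manifolds and uses the network's own symmetries, but it is specific to two-layer networks. Ours covers linear subspaces of every smooth model. Nguyen and Montúfar [9] relate continuous symmetries to conservation laws, which confine training to a whole family of level sets. Nordenfors et al. [8] show that equivariant subspaces are invariant under fully augmented training, a property that depends on the data.

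Polynomials whose normal derivatives vanish along given hyperplanes are known as quasi-invariants of multiplicity one, following Chalykh and Veselov [10]. For special arrangements, related algebras are generated by deformed power sums [11]. In this language, the proof of Theorem 3.3 identifies the quasi-invariants of any totally real subspace arrangement with a restriction of the invariants of a permutation group. For probability measures, being balanced is the linear conditional mean condition used in sliced inverse regression [12]. The step from polynomial to smooth models rests on the composite function theorem of Bierstone and Milman [13].

## C Proofs

### C.1 Proof of Theorem 3.1

Differentiating (2) in $t$ at $t=0$ shows that $S$ is a trap.

Conversely, let $S$ be a trap. Suppressing $x$, put $h(s,t)=f(s+t)-f(s)$ and
$$g(s+t)=\tfrac13f(s)+\sum_{j\ge0}(-2)^j\,h\big(s,(-\tfrac12)^j\,t/2\big).$$
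The function $h$ and all its derivatives in $(s,x)$ vanish to second order at $t=0$. Take any derivative of the $j$-th summand that involves $k$ differentiations in $t$. On compact sets it is $O(2^j2^{-jk}2^{-j\max(2-k,0)})=O(2^{-j})$. So $g$ is smooth. The two series in $g(s+2t)+2g(s-t)$ cancel except for the term $h(s,t)$, which proves (2).

Now define
$$\Theta=\{(s,t_1,t_2,t_3)\in S\times(S^\perp)^3:t_1+t_2+t_3=0\},$$
with squared norm $|s|^2+\frac16\sum_k|t_k|^2$. Put $F=\sum_kg(s+t_k)$ and $J(s+t)=(s,2t,-t,-t)$. Then $J$ is isometric and $F\circ J=f$. The group $\mathrm{Sym}(3)$ permutes the $t_k$, and its average sends $J(s+t)$ to $Js$. The image of $J$ is the subspace $t_2=t_3$.

Finally, suppose $|H_1|\le2$. Then $2\Pi_1-I$ is the action of an element of $H_1$, and (1) gives $(2\Pi_1-I)J=J(2P-I)$. So $S$ is a mirror. ∎

### C.2 Proof of Proposition 3.6

In this subsection the family is rational with lattice $\Lambda$, and $\Omega$ is a coset of $\Lambda$ in $E$. By rationality, $P_i\Lambda$ is a lattice in $S_i$, and $\Lambda\cap S_i^\perp$ is a lattice of full rank in $S_i^\perp$. A measure $\nu$ supported in $B_\rho$ satisfies $\|\Delta\nu\|\le m\rho\|\nu\|$.

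**Lemma C.1 (Gaussians are nearly balanced).** *Let $q$ be a polynomial having every $S_i$ as a trap, and let $\psi=q(\partial)e^{-|\xi|^2/2}$. Put $\mu_R(\xi)=\psi(\xi/R)$ on $\Omega\cap B_{R^2}$, and $\mu_R=0$ elsewhere. There is $\epsilon>0$ such that $\|\Delta\mu_R\|\le e^{-\epsilon R^2}$ for all large $R$.*

*Proof.* Fix $i$, and write $\xi=y+t$ with $y\in S_i$ and $t\in S_i^\perp$. The polynomial $q$ has no terms of degree one in $t$. Hence $\psi$ is a finite sum of terms $\psi_\alpha(y)\,\partial^\alpha e^{-|t|^2/2}$ with $\psi_\alpha$ bounded and $|\alpha|\neq1$.

For such $\alpha$, the function $\chi_\alpha(t)=t\,\partial^\alpha e^{-|t|^2/2}$ has integral zero, and its Fourier transform is a polynomial times a Gaussian. For $y\in P_i\Omega$, the set $\{t\in S_i^\perp:y+t\in\Omega\}$ is a coset of $\Lambda\cap S_i^\perp$. By Poisson summation, the sum of $\chi_\alpha(t/R)$ over this coset is $O(e^{-\epsilon'R^2})$ for some $\epsilon'>0$, uniformly in the coset.

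Before truncation, the defect at each $y$ is therefore $O(Re^{-\epsilon'R^2})$. There are $O(R^{2r})$ points $y\in P_i\Omega\cap B_{R^2}$, and $\mu_R$ has no $i$-th defect elsewhere. Truncation changes the total over these points by at most
$$\sum_{\xi\in\Omega\setminus B_{R^2}}|\xi|\,|\psi(\xi/R)|=O(e^{-R^2/4}).\qquad∎$$

**Lemma C.2 (Repair by positive mass).** *There is $C\ge1$, depending on the family and on $\Omega$, with the following property. Let $\rho\ge3$, and let $\mu$ be a measure on $\Omega$ whose defects vanish outside $B_\rho$. Then there is a measure $\nu\ge0$ on $\Omega\cap B_{C\rho}$ such that $\mu+\nu$ is balanced and*
$$\|\nu\|\le\exp(C\log^{r+1}\rho)\,\|\Delta\mu\|.$$

*Proof.* We use induction on $r$. For $r=0$ all defects vanish, so let $r\ge1$.

*Step 1: clearing a cap.* Fix a unit vector $u$. Let $\mathcal I=\{i:u\in S_i\}$ and $Z=\bigcap_{i\in\mathcal I}S_i$, with $Z=E$ if $\mathcal I$ is empty.

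Both $Z$ and $Z^\perp=\sum_{i\in\mathcal I}\ker P_i$ are spanned by lattice vectors. Hence the nonempty slices
$$\Omega_z=\{t\in Z^\perp:z+t\in\Omega\},\qquad z\in Z,$$
are cosets of $\Lambda\cap Z^\perp$, and only finitely many different cosets occur. The subspaces $S_i\cap Z^\perp$ for $i\in\mathcal I$ form a rational family in $Z^\perp$. Since $u\in Z$, we have $\dim Z^\perp<r$. The induction hypothesis gives one constant $C_u$ that is valid for all slices.

Choose $\eta\in(0,1/4)$ with $|P_ju|\le1-2\eta$ for all $j\notin\mathcal I$. Then choose $\delta>0$ with $(C_u+1)\sqrt{2\delta}\le\eta$, and define the cap
$$U_u=\{y\in B_1:\langle y,u\rangle>1-\delta\}.$$
This cap lies within distance $\sqrt{2\delta}$ of $u$. It is disjoint from $B_{1-\eta}$ and from every $S_j$ with $j\notin\mathcal I$.

Suppose the nonzero defects of $\mu$ lie in $B_\rho$, where $\sqrt{2\delta}\rho\ge3$. Take $z\in Z$ with $\langle z,u\rangle>(1-\delta)\rho$. For $i\in\mathcal I$ we have $P_i(z+t)=z+P_it$. So the defects with $i\in\mathcal I$ located in $z+Z^\perp$ are exactly the defects of the measure $t\mapsto\mu(z+t)$ for the smaller family.

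If one of them, at $y$, is nonzero, then $y\in\rho U_u$. The vectors $y-z$ and $z-\rho u$ are orthogonal, so each has length at most $\sqrt{2\delta}\rho$. By induction, we can cancel all these defects by adding nonnegative mass on the slice within distance $C_u\sqrt{2\delta}\rho$ of $z$. This mass lies within distance $\eta\rho$ of $\rho u$.

Do this for each of the finitely many such $z$ that carry a nonzero defect. The total added mass is at most $\exp(C_u\log^r\rho)\|\Delta\mu\|$. No defect with $i\in\mathcal I$ is created. For $j\notin\mathcal I$, the defects change only at points $P_j\xi$ with
$$|P_j\xi|\le(1-2\eta)\rho+\eta\rho=(1-\eta)\rho.$$
Thus we have removed all defects in $\rho U_u$ and created none outside $B_{(1-\eta)\rho}$.

*Step 2: moving the defects inward.* The caps are relatively open in $B_1$. By compactness, finitely many of them cover a shell $B_1\setminus B_\kappa$ with $\kappa<1$. Increase $\kappa$, keeping it below one, so that $\kappa\ge1-\eta$ for each chosen cap. If $\rho$ exceeds a fixed $\rho_0$, clearing these caps in turn leaves all defects in $B_{\kappa\rho}$.

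One such round adds mass only in $B_{2\rho}$, and multiplies $\|\Delta\mu\|$ by at most $\exp(O(\log^r\rho))$. After $O(\log\rho)$ rounds, all defects lie in $B_{\rho_0}$. The total added mass and the norm of the remaining defects are both at most $\exp(O(\log^{r+1}\rho))$ times the original $\|\Delta\mu\|$.

*Step 3: a signed correction.* Consider the collections of defects that come from measures on $\Omega$ and vanish outside $B_{\rho_0}$. They form a finite-dimensional vector space, because each $P_i\Omega\cap B_{\rho_0}$ is finite. Choose measures realizing a basis of this space, and let $\Omega_0$ be the union of their supports. This finite set does not depend on $\mu$ or $\rho$.

The defects left by Step 2 can be cancelled by a signed measure on $\Omega_0$ whose norm is at most a constant times theirs. This proves a weak form of the lemma, in which $\nu$ may be negative on $\Omega_0$.

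*Step 4: positivity.* Apply the weak form to the measure $\mu_R$ of Lemma C.1, with $q=1$ and $\rho=R^2$. The correction has norm at most $\exp(O(\log^{r+1}R)-\epsilon R^2)$, which tends to zero. Meanwhile $\mu_R\to1$ on $\Omega_0$. For one large $R$, the corrected measure $\beta$ is therefore balanced, nonnegative, and at least $1/2$ on $\Omega_0$.

Fix this $\beta$. Given any $\nu$ from the weak form, the measure $\nu+2\|\nu\|\beta$ is nonnegative and has the same defects. After enlarging $C$, it satisfies the required bounds. ∎

*Proof of Proposition 3.6.* For part 1, apply Lemma C.2 to the indicator function of the finite set.

For part 2, let $q$ be the given polynomial. Take $\mu_R$ from Lemma C.1 with $\Omega=\Lambda$, and let $\nu_R$ be its repair with $\rho=R^2$. The $k$-th moments of $\nu_R$ tend to zero, because $\|\nu_R\|(CR^2)^k\to0$. Convergence of Riemann sums and integration by parts give
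$$\frac{\operatorname{covol}\Lambda}{R^{r+k}}\sum_\xi(\mu_R+\nu_R)(\xi)\langle\xi,\theta\rangle^k\;\longrightarrow\;\int\psi(\xi)\langle\xi,\theta\rangle^k\,d\xi=(-1)^kk!\,(2\pi)^{r/2}q(\theta).$$
The degree $k$ polynomials represented by balanced measures on $\Lambda$ form a subspace of a finite-dimensional space. This subspace is closed, so it contains $q$. ∎

### C.3 Proof of Theorem 3.4

**Lemma C.3 (Reduction to rational families).** *For a totally real family, there are a rational family with projections $P_i'$ on a Euclidean space $E'$ and an isometric embedding $J_0:E\to E'$ such that $P_i'J_0=J_0P_i$.*

*Proof.* Replace $\tau(a)$ by $\frac12\tau(a+a^\top)$. Then $\tau(a^\top b)$ is a positive definite symmetric form on $A$. Diagonalizing it over $\mathbb Q$ shows that it stays positive definite on $A\otimes_{\mathbb Q}\mathbb R$. Left multiplication by $P_i$ defines a rational orthogonal projection $P_i'$ on $E'=(A\otimes_{\mathbb Q}\mathbb R)^r$.

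For a basis $e_1,\dots,e_r$ of $E$, define $\pi:E'\to E$ by $\pi(a_1,\dots,a_r)=\sum_ka_ke_k$. This map is onto and satisfies $\pi P_i'=P_i\pi$. Taking adjoints gives $P_i'\pi^\top=\pi^\top P_i$. Hence $\pi\pi^\top$ commutes with each $P_i$, and $J_0=\pi^\top(\pi\pi^\top)^{-1/2}$ works. ∎

*Proof of Theorem 3.4.* If $f$ has the traps $S_i$, then $f(J_0^\top\theta',x)$ has the images of the $P_i'$ as traps, and it restricts to $f$ along $J_0$. By composing embeddings, we may assume that the family is rational. We treat each output coordinate separately.

*Choosing the neurons.* Let $\hat E=E\oplus\mathbb R^d\oplus\mathbb R$, with the rational family $\hat S_i=S_i\oplus\mathbb R^{d+1}$. If $f$ has degree at most $D$ and has the traps $S_i$, then its homogenization $x_0^Df(\theta/x_0,x/x_0)$ has the traps $\hat S_i$.

These homogenizations form a finite-dimensional space. By Proposition 3.6(2), they are all represented by balanced measures on one finite set $\Omega_1$ of lattice points. By Proposition 3.6(1), we can enlarge $\Omega_1$ so that it spans $\hat E$ and is exactly the support of a nonnegative balanced measure.

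The balanced measures on $\Omega_1$ are the solutions of a rational linear system. The strictly positive solutions form a nonempty open subset of the solution space. That space therefore has a basis $\beta_1,\dots,\beta_L$ with positive integer entries.

Let block $\ell$ contain $\beta_\ell(\zeta)$ neurons labelled $\zeta$, for each $\zeta\in\Omega_1$. Write the label of neuron $j$ as $(\xi_j,w_j,c_j)$, and define the injective map $T:E\to\mathbb R^N$ by $(T\theta)_j=\langle\xi_j,\theta\rangle$. Expand a measure representing the homogenization of $f$ in the basis $\beta_\ell$, and set $x_0=1$. This gives (3) with $T$ in place of $J$.

*Choosing the groups.* Let $H_i$ consist of all permutations in $\Gamma$ that preserve $P_i\xi_j$. Each $\beta_\ell$ is balanced, so the mean of $\xi_k$ over the $H_i$-orbit of neuron $j$ is $P_i\xi_j$. Hence $\Pi_iT=TP_i$.

*Making the embedding isometric.* Let $M=T^\top T$. The operator $MP_i=T^\top\Pi_iT$ is self-adjoint, so $M$ commutes with $P_i$. Thus $J=TM^{-1/2}$ is isometric and satisfies (1).

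The model $f(M^{1/2}\theta,x)$ also has degree at most $D$ and has every $S_i$ as a trap. It therefore has a representation using $T$. Substituting $M^{-1/2}\theta$ for $\theta$ in that representation gives (3). Conversely, every model of the form (3) has the traps $S_i$ by Lemma 2.3. ∎

### C.4 Proof of Theorem 3.3

*Necessity.* Given an explanation, let $\mathcal B\subseteq\mathbb Q[\Gamma]$ be the unital algebra generated by the averages of the $H_i$. It is closed under the involution $\gamma^*=\gamma^{-1}$. By (1), the map $\omega(b)=J^\top bJ$ is a surjective homomorphism $\mathcal B\to A$ with $\omega(b^*)=\omega(b)^\top$. In particular, $A$ is finite dimensional.

Let $\tau_0(b)$ be the coefficient of the identity in $b$. The form $\tau_0(a^*b)$ is positive definite. The orthogonal complement $\mathcal B'$ of $\ker\omega$ in $\mathcal B$ is a left ideal, and $\omega$ maps it bijectively onto $A$. Define $\tau(\omega(b))=\tau_0(b)$ for $b\in\mathcal B'$. If $a=\omega(b)\ne0$ with $b\in\mathcal B'$, then $b^*b\in\mathcal B'$, so $\tau(a^\top a)=\tau_0(b^*b)>0$.

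*Sufficiency.* We use the following case of the main theorem of [13]. See also [14, Section 1].

> **Composite function theorem.** Let $\varphi:\mathbb R^a\to\mathbb R^b$ be a proper polynomial map, and let $f\in C^\infty(\mathbb R^a)$. Suppose that for every $y$ in the image there is $g_y\in C^\infty(\mathbb R^b)$ such that $f-g_y\circ\varphi$ vanishes to infinite order on $\varphi^{-1}(y)$. Then $f=g\circ\varphi$ for some $g\in C^\infty(\mathbb R^b)$.

*Step 1: finitely many generators.* Let $Q\subseteq\mathbb R[E]$ be the set of polynomials having every $S_i$ as a trap. It is a subalgebra by the product rule.

Apply Theorem 3.4 with $d=0$ and any $D$. By the Hilbert–Noether theorem, the ring of $\Gamma$-invariant polynomials on $\mathbb R^N$ is finitely generated, and the full polynomial ring is a finite module over it. The quotient $\mathbb R[E]$ is then a finite module too. Invariants restrict to elements of $Q$ by Lemma 2.3, so $Q$ is a submodule of $\mathbb R[E]$, and is finite as well. It follows that $Q$ is a finitely generated algebra and that $\mathbb R[E]$ is a finite $Q$-module.

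Choose generators $q=(q_1,\dots,q_n)$ of $Q$, including $q_1=|\theta|^2$. Apply Theorem 3.4 again, with $D$ their largest degree. This gives $N,J,\Gamma,H_i$ and $\Gamma$-invariant polynomials $p=(p_1,\dots,p_n)$ with $p\circ J=q$. These objects depend only on the family.

It now suffices to write $f(\theta,x)=g(q(\theta),x)$ with $g$ smooth, since we can then take $F(b,x)=g(p(b),x)$. We may assume that $f$ is scalar. The map $\varphi(\theta,x)=(q(\theta),x)$ is proper, so only the hypothesis on fibers remains to be checked.

*Step 2: an exact sequence.* Let $\mathcal R$ and $\mathcal O$ be the polynomial rings of the target and source of $\varphi$, and put
$$\mathcal N=\bigoplus_i\mathbb R[S_i\times\mathbb R^d]\otimes S_i^\perp.$$
By Step 1, $\mathcal O$ and $\mathcal N$ are finite $\mathcal R$-modules. Let $\partial:\mathcal O\to\mathcal N$ record the normal derivatives along the subspaces $S_i\times\mathbb R^d$. Its kernel is $Q[x]=\varphi^*\mathcal R$, and it is $\mathcal R$-linear by the product rule. So
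$$\mathcal R\xrightarrow{\ \varphi^*\ }\mathcal O\xrightarrow{\ \partial\ }\mathcal N$$
is an exact sequence of finite modules over a Noetherian ring. It remains exact after completion at the maximal ideal $\mathfrak m$ of a real point $y$.

*Step 3: matching Taylor series.* The complex fiber $\Phi$ of $\varphi$ over $y$ is finite, because $\mathcal O/\mathfrak m\mathcal O$ is finite dimensional. By the Nullstellensatz, a sequence in $\mathcal O$ tends to zero $\mathfrak m$-adically exactly when its order of vanishing at every point of $\Phi$ tends to infinity. The same holds in each summand of $\mathcal N$, using the points of $\Phi$ in the corresponding complexified subspace.

By Hermite interpolation, choose real polynomials $h_k$ that agree with $f$ to order $k$ at the real points of $\Phi$ and vanish to order $k$ at its nonreal points. The sequence $(h_k)$ is $\mathfrak m$-adically Cauchy. Since each $S_i$ is a trap of $f$, we also have $\partial h_k\to0$.

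By exactness, the limit of $(h_k)$ is the pullback of a formal power series at $y$. Borel's lemma gives a smooth $g_y$ with this Taylor series. Then $f-g_y\circ\varphi$ vanishes to infinite order on the real fiber, as required. ∎

### C.5 Proofs of Corollary 3.7 and Proposition 3.8

*Proof of Corollary 3.7.* Let $\ell_i$ be linear equations of the hyperplanes. None of them vanishes at any $v_{\mathcal C}$. By Hermite interpolation, there is a polynomial $h$ such that $f=h\prod_i\ell_i^2$ agrees to second order with $\sqrt{\lambda_{\mathcal C}}+|\theta-v_{\mathcal C}|^2$ at each $v_{\mathcal C}$. Every hyperplane of the family is a trap of $f$, so Theorem 3.4 applies. With label zero, the squared loss is $f^2$, which has the required minima. ∎

*Proof of Proposition 3.8.* Let $Y$ be a standard Gaussian vector in $\Theta$, so that $J^\top Y$ is standard Gaussian in $E$. The numbers $\langle Y,p\rangle$ for $p\in\Gamma Jv$ are almost surely distinct. By symmetry, the largest occurs at $p=Jv$ with probability $1/|\Gamma Jv|$.

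Since $v\notin S_i$, the group $H_i$ does not fix $Jv$. On the event above, averaging over $H_i$ gives
$$0<\langle Y,Jv-\Pi_iJv\rangle=\langle J^\top Y,v-P_iv\rangle.$$
The vector $v-P_iv$ is normal to $S_i$ and points toward the side containing $v$. So $J^\top Y$ lies on the same side of every hyperplane as $v$, which means that it lies in $\mathcal C$. ∎
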